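# Fluctuations of the Extrapolated Empirical Entropy of a Chain of Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the entropy of a chain of infinite order can be recovered from its empirical block entropies, with Gaussian fluctuations of size $n^{-1/2}$, when memory is lost at a slow exponential rate. We define a data-driven linear combination of the conditional empirical entropies. We prove a central limit theorem for it, with no restriction on the rate, for two classes of chains. These are the smooth contracting random systems with complete connections, and the hidden Markov chains on an arbitrary hidden space whose transition density is bounded above and below. In the second class the first $k$ block entropies determine the entropy up to an error $k^{-k/2+o(k)}$, uniformly in the hidden space, and this is optimal. The critical block length is $\log n/\log\log n$. Above it the central limit theorem holds. Below it no function of the block frequencies attains the rate $n^{-1/2}$ on the class.

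## 1. Introduction

Take a sample of length $n$ from a chain of infinite order on a finite alphabet $A$, and compute the empirical entropies of its blocks. Can these few numbers be combined into an estimator with Gaussian fluctuations of size $n^{-1/2}$ about the entropy $h$ of the chain? How long must the blocks be?

Gabrielli, Galves and Guiol (2003), answering a question of Iosifescu (1965), studied two such combinations. The block entropy divided by the block length fails because of its bias. The conditional empirical entropy succeeds, provided that memory is lost at an exponential rate $c>\log|A|$. This restriction is severe. The bias must fall below $n^{-1/2}$ before the number of blocks reaches $n^{1/2}$, and in very simple chains it does not.

We remove the restriction for two standard sources of chains of infinite order: smooth random systems with complete connections, and hidden Markov chains with transition density bounded above and below. The hidden space may be any measurable space, and no smoothness is required of the density. One estimator serves for both classes. It fits no model, and it is computed by counting blocks and solving a linear program of size $O(\log n)$.

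For hidden Markov chains we also prove a matching negative result. Blocks of length $(1+\eta)\log n/\log\log n$ suffice for every $\eta>0$. Blocks of length $(1-\eta)\log n/\log\log n$ do not, however their frequencies are processed. The threshold depends neither on the alphabet nor on the rate of loss of memory.

The entropy of a hidden Markov chain was first studied by Blackwell (1957). Exponential convergence of its conditional entropies goes back to Birch (1962); see also Travers (2014). Pollicott (2011) computes the entropy superexponentially fast from the matrices of a known finite model, with bounds that deteriorate with the number of states. Later work on empirical entropies concerns large deviations and concentration (Chazottes and Gabrielli 2005, Chazottes and Maldonado 2011, Santana and Ferreira 2026).

Another route to Gaussian fluctuations is the length of a universal code with redundancy $o(\sqrt n)$ (see Kontoyiannis 1997). For $S$ hidden states and a fixed alphabet, the code of Han, Jiang and Wu (2024) has redundancy $O(S^2\log n)$ and takes time $n^{O(S^2)}$. Our bounds do not involve $S$. Extrapolating entropy estimates is common in applications (Schürmann and Grassberger 1996, Strong et al. 1998). We know of no earlier theorem showing that it restores the central limit theorem.

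The proofs rest on the series $G(z)=\sum_j(h_j-h)z^j$, where $h_j$ is the conditional entropy of order $j$. Its radius of convergence governs the conditional empirical entropy. We show that its radius of *meromorphy* governs our estimator, and that this radius is infinite in both classes. For this we use transfer operators on holomorphic functions, as in Ruelle (1976) and Pollicott (2011), but on an infinite-dimensional domain.

The unknown poles of $G$ are removed by a constrained form of the transformation of Shanks (1955), close to that of Scieur, d'Aspremont and Bach (2016). Its analysis uses a commutation argument from adaptive filtering (Harchaoui et al. 2015). The transformation amplifies noise. However, the conditional empirical entropies of high order share their leading fluctuation, and this common term passes through unchanged.

Section 2 contains the definitions and the statements. Section 3 studies $G$. The central limit theorem is proved in Section 4 and the negative result in Section 5.

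## 2. Definitions and main results

Let $|A|\ge2$ and let $X=(X_i)_{i\in\mathbb Z}$ be a stationary process on $A$ with law $\nu$. For a word $w$ of length $|w|$, possibly empty, write $\nu(w)=\mathbf P(X_1^{|w|}=w)$ and $\nu(v|w)=\nu(wv)/\nu(w)$. Put
$$h_j=-\sum_{|w|=j}\sum_{a\in A}\nu(wa)\log\nu(a|w),\qquad h=\lim_j h_j,\qquad \mathbf h=(h_j)_{j\ge0}.$$
Let $\hat\nu_{j,n}$ be the empirical distribution of the $n-j+1$ blocks of length $j$ in $X_1^n$. The conditional empirical entropy $\hat h_{j,n}$ is the entropy of the last letter given the first $j$ letters, under $\hat\nu_{j+1,n}$.

Loss of memory at rate $c=\log(1/\theta)$ is expressed by the following condition.

**(A)** Every word has positive probability, and there are $M\ge1$ and $0<\theta<1$ such that, for all words $u,w$ and letters $a$,
$$\nu(a|w)\ge 1/M,\qquad |\nu(a|uw)-\nu(a|w)|\le M\theta^{|w|}.$$

Under (A) the functions $\phi_j=-\log\nu(X_0|X_{-j}^{-1})$ converge to a function $\phi$, and $\|\phi_j-\phi\|_\infty\le C\theta^j$. With $T_i$ the shift by $i$, let
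$$\xi_n=\frac1n\sum_{i=1}^n(T_i\phi-h).$$

We use two classical consequences of (A) (Ibragimov 1962, Iosifescu and Grigorescu 1990, Bressaud, Fernández and Galves 1999). First, for some $\vartheta<1$,
$$|\mathrm{Cov}(F,F')|\le C\vartheta^{i}\|F\|_2\|F'\|_2 \tag{2.1}$$
whenever $F$ depends on $X_{-\infty}^0$ and $F'$ on $X_i^{\infty}$, $i\ge1$. Second, $\sigma_\phi^2=\lim n\mathbf E\xi_n^2$ exists and $\sqrt n\,\xi_n\to\mathcal N(0,\sigma^2_\phi)$ in distribution. We allow $\sigma_\phi^2=0$.

The difference $h_j-h$ is the mean relative entropy of $\nu(\cdot|X_{-\infty}^{-1})$ with respect to $\nu(\cdot|X_{-j}^{-1})$. Bounding relative entropy by the $\chi^2$ divergence gives
$$0\le h_j-h\le C\theta^{2j}. \tag{2.2}$$
Define
$$G(z)=\sum_{j\ge0}(h_j-h)z^j,$$
and let $R\in[\theta^{-2},\infty]$ be the radius of the largest disc about $0$ to which $G$ extends meromorphically.

**The estimator.** For $k\ge5$ put $d=\lfloor k/(\log k)^2\rfloor$ and
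$$\mathcal P_k=\Big\{p=(p_0,\dots,p_d)\in\mathbb R^{d+1}:\ \sum_i p_i=1,\ \sum_i|p_i|\le k^d\Big\}.$$
Note that $1\le d\le k/2$ and $k^d=e^{o(k)}$. For a real sequence $y$ write $(p*y)_j=\sum_ip_iy_{j-i}$. Let $\hat p\in\mathcal P_k$ minimize
$$\max_{k-d\le j\le k}|(p*y)_j-(p*y)_k|, \tag{2.3}$$
with ties broken by least Euclidean norm, and set $\mathcal E_k(y)=(\hat p*y)_k$. Thus we choose the moving average that makes the end of the sequence flattest, and we report its last value. Only $y_{k-2d},\dots,y_k$ are used. The *extrapolated empirical entropy* is
$$\tilde h_{k,n}=\mathcal E_k\big((\hat h_{j,n})_j\big).$$

**Hidden Markov chains.** Fix $0<\varepsilon\le1/|A|$. The class $\mathcal H_\varepsilon$ consists of the processes $X_i=f(Z_i)$, where $Z$ is a stationary Markov chain on any measurable space, with a transition density $q$ relative to some probability measure $\mu$, and
$$\varepsilon\le q(z,z')\le1/\varepsilon,\qquad \mu(f=a)\ge\varepsilon\quad(a\in A).$$
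Random emissions are covered by adding the emitted letter to the hidden state. Another example is a measurable map perturbed by noise with a density bounded above and below, observed through a finite partition.

**Systems with complete connections.** Let $W$ be a compact convex body in a Euclidean space and let $s\ge1$ be an integer. A *$C^s$ system with contraction $\theta<1$* consists of $C^s$ maps $\psi_a:W\to W$ with $\|D\psi_a\|\le\theta$, and $C^s$ functions $g_a>0$ with $\sum_ag_a=1$. In state $z$ it emits $a$ with probability $g_a(z)$ and moves to $\psi_a(z)$. We consider its stationary output. An example is the itinerary, read backwards, of a smooth expanding circle map under its absolutely continuous invariant measure.

Constants $C$ may change from line to line. For chains in $\mathcal H_\varepsilon$, all constants and all $o(\cdot)$ terms depend only on $A$, on $\varepsilon$ and on the parameters indicated.

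Our main results are the next two theorems.

**Theorem 2.1.** *Let $k(n)$ be integers with*
$$\limsup_n\frac{k(n)}{\log n}<\frac1{2\log|A|}. \tag{2.4}$$

- *If $X$ satisfies (A) and $\liminf k(n)/\log n>1/(2\log R)$, then*
$$\sqrt n\,\big(\tilde h_{k(n),n}-h\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma_\phi^2). \tag{2.5}$$
*In particular, with $k(n)=\lfloor\log n/(3\log|A|)\rfloor$, (2.5) holds for every $C^\infty$ system and for every chain in every class $\mathcal H_\varepsilon$.*

- *If $\liminf k(n)\log\log n/\log n>1$, then*
$$\lim_n\ \sup_{\nu\in\mathcal H_\varepsilon}\sqrt n\ \mathbf E\big|\tilde h_{k(n),n}-h-\xi_n\big|=0 .$$
*Consequently (2.5) holds for every chain in $\mathcal H_\varepsilon$, and $\sup_{\mathcal H_\varepsilon}\mathbf E|\tilde h_{k(n),n}-h|=O(n^{-1/2})$.*

**Remark.** The conditional empirical entropy does not have this property. Take $A=\{-1,1\}$, $W=[-1,1]$ and
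$$\psi_a(z)=\theta z+(1-\theta)a,\qquad g_a(z)=\tfrac12+\tfrac14az,\qquad 2^{-1/2}<\theta<1. \tag{2.6}$$
We check in Section 4 that $\sqrt n(\hat h_{k(n),n}-h)\to+\infty$ in probability for every sequence satisfying (2.4).

**Theorem 2.2.**

- *For all large $k$ there are two chains in $\mathcal H_\varepsilon$ with the same marginals of length $k+1$ whose entropies differ by $k^{-k/2+o(k)}$.*

- *Let $k(n)\sim\beta\log n/\log\log n$ with $0<\beta<1$. Then*
$$\inf_{\check h}\ \sup_{\nu\in\mathcal H_\varepsilon}\mathbf E|\check h-h|=n^{-\beta/2+o(1)},$$
*where $\check h$ ranges over all functions of $(\hat\nu_{j,n})_{j\le k(n)+1}$. The estimator $\tilde h_{k(n),n}$ attains this rate.*

The upper bounds in both theorems come from the following statement about the true entropies.

**Theorem 2.3.**

- *A $C^s$ system with contraction $\theta$ satisfies (A) and has $R\ge\theta^{-s}$. A $C^\infty$ system has $R=\infty$.*

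- *The chains in $\mathcal H_\varepsilon$ satisfy (A) with common constants and have $R=\infty$. Moreover,*
$$\sup_{\nu\in\mathcal H_\varepsilon}|\mathcal E_k(\mathbf h)-h|\le k^{-k/2+o(k)}.$$

**Remarks.** When $R=\infty$, the sequence $h_j-h$ has a complete asymptotic expansion in exponentials with polynomial coefficients.

By Theorem 2.2 the exponent $1/2$ is optimal, even if the whole marginal of length $k+1$ is known. On $\mathcal H_\varepsilon$, the entropy is determined to precision $\delta$ by $\delta^{-o(1)}$ word probabilities, whatever the number of hidden states.

We make no claim for chains with $R\le|A|$, or for hidden Markov chains whose transition density is not bounded below.

## 3. Proof of Theorem 2.3

We first show that $\mathcal E_k$ does almost as well as the best moving average.

**Lemma 3.1.** *For every real sequence $y$, every $y_*\in\mathbb R$ and every $p\in\mathcal P_k$,*
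$$|\mathcal E_k(y)-y_*|\le3k^d\max_{k-d\le j\le k}|(p*y)_j-y_*|.$$

**Proof.** Call the maximum $\eta$. The criterion (2.3) is at most $2\eta$ at $p$, hence also at $\hat p$. We have
$$\sum_ip_i(\hat p*y)_{k-i}=\sum_i\hat p_i(p*y)_{k-i}.$$
The left side is within $2\eta k^d$ of $(\hat p*y)_k$. The right side is within $\eta k^d$ of $y_*$. ∎

It is therefore enough to control
$$\Delta_k=\min_{p\in\mathcal P_k}\ \max_{k-d\le j\le k}|(p*\mathbf h)_j-h|. \tag{3.1}$$
For $j\ge d$, the number $(p*\mathbf h)_j-h$ is the coefficient of $z^j$ in $P(z)G(z)$, where $P(z)=\sum_ip_iz^i$. We will choose $P$ to cancel the poles of $G$.

Both classes fit into one linear setting. Suppose that
$$\nu(w)=\ell(L_wx_\emptyset)>0,\qquad L_w=L_{w_l}\cdots L_{w_1}\quad(l=|w|),$$
where the $L_a$ are bounded operators on a complex Banach space $E$, $x_\emptyset\in E$ and $\ell\in E^*$. Define
$$x_w=\frac{L_wx_\emptyset}{\nu(w)},\qquad \ell_w=\frac{\ell\circ L_w}{\nu(w)},\qquad N_wy=\frac{L_wy}{\nu(w)}-\ell_w(y)\,x_w .$$
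We call this a *realization* if, for some $M\ge1$ and $\theta<1$, and all words $u,w$,
$$\|x_w\|\le M,\qquad\|\ell_w\|\le M,\qquad \ell_w(x_u)\ge1/M,\qquad\|N_w\|\le M\theta^{|w|}. \tag{3.2}$$
The definitions give
$$\nu(w|u)=\nu(w)\ell_w(x_u),\qquad x_{uw}=x_w+N_wx_u/\ell_w(x_u). \tag{3.3}$$
Hence $\nu(a|u)\ge\nu(a)/M$ and $|\nu(a|uw)-\nu(a|w)|\le M^4\theta^{|w|}$. So a process with a realization satisfies (A).

**Lemma 3.2.** *Every chain in $\mathcal H_\varepsilon$ has a realization on a Hilbert space, with $M$ and $\theta$ depending only on $\varepsilon$. For $|w|=l\ge6$, the singular values of $N_w$ satisfy*
$$s_i(N_w)\le Ci^{-3},\qquad s_i(N_w)\le C_l\,i^{-l/2}.$$

**Proof.** Take $E=L^2(\mu)$ and $\ell(y)=\int y\,d\mu$. Let $x_\emptyset$ be the stationary density, which lies between $\varepsilon$ and $1/\varepsilon$, and put
$$L_ay(z')=\mathbf 1(f(z')=a)\int y(z)q(z,z')\,\mu(dz).$$
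Every $\nu(a|u)$ is at least $\varepsilon^2$.

For $|w|=l\ge1$ let $b_w(z)=\mathbf P(X_1^l=w\mid Z_0=z)$. The bounds on $q$ give $b_w(z)\le\varepsilon^{-2}b_w(z')$ for all $z,z'$, so
$$\varepsilon^2\le b_w/\nu(w)\le\varepsilon^{-2}.$$
Let $\kappa_w(z,\cdot)$ be the density of $Z_l$ given $Z_0=z$ and $X_1^l=w$. It is a function with values in $[\varepsilon,1/\varepsilon]$, restricted to $\{f=w_l\}$ and normalized. Thus $\kappa_w\le\varepsilon^{-3}$. The vector $x_w$ is an average of these densities, and
$$\ell_w(y)=\int y\,\frac{b_w}{\nu(w)}\,d\mu,\qquad N_wy=\int y(z)\frac{b_w(z)}{\nu(w)}\big(\kappa_w(z,\cdot)-x_w\big)\mu(dz).$$
This gives the first three bounds in (3.2).

For the fourth we use the usual proof of filter stability (Del Moral and Guionnet 2001). Given $X_1^l=w$, the hidden process is Markov. Its $i$th transition density is proportional to $q(z,z')B_i(z')$, where $B_i(z')=\mathbf P(X_i^l=w_i^l\mid Z_i=z')$. This density is at least $\varepsilon^2B_i(z')/\int B_i\,d\mu$. Therefore
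$$\|\kappa_w(z,\cdot)-x_w\|_1\le2(1-\varepsilon^2)^l .$$
Since both densities are bounded by $\varepsilon^{-3}$, we get $\|N_w\|\le C(1-\varepsilon^2)^{l/2}$.

Each $L_a$ has Hilbert–Schmidt norm at most $1/\varepsilon$, so $s_i(L_a)\le\varepsilon^{-1}i^{-1/2}$. The inequality $s_{i+i'-1}(LL')\le s_i(L)s_{i'}(L')$ then gives $s_i(L_v)\le C_ji^{-j/2}$ for $|v|=j$. Write $w=uv$ with $|v|=j$. By (3.2),
$$\|L_u\|\le C\nu(u)\le C\varepsilon^{-2j}\nu(w).$$
Hence $s_i(L_w/\nu(w))\le C_ji^{-j/2}$. A perturbation of rank one shifts the index by at most one, so $N_w$ satisfies a bound of the same form. Take $j=6$ and $j=l$. ∎

**Lemma 3.3.** *A $C^s$ system with contraction $\theta$ has a realization in which each $N_w$ is within $C\theta^{s|w|}$ of an operator of finite rank.*

**Proof.** Let $E$ be the dual of $C^s(W)$, let $x_\emptyset$ be the stationary law of the state, and put $\ell(y)=y(1)$. Let $L_a$ be the adjoint of $F\mapsto g_a\,F\circ\psi_a$. For $|w|=l$, the operator $L_w$ is the adjoint of $F\mapsto g_w\,F\circ\psi_w$, where
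$$\psi_w=\psi_{w_l}\circ\dots\circ\psi_{w_1},\qquad g_w=\prod_{i=1}^lg_{w_i}\circ\psi_{w_1^{i-1}} .$$

All derivatives of $\psi_w$ of orders $1,\dots,s$ are $O(\theta^l)$. This is clear for order one. For $j\ge2$, the chain rule and the bounds for lower orders give $\|D^j\psi_{wa}\|\le\theta\|D^j\psi_w\|+C\theta^{2l}$, and the claim follows by induction.

Summing a geometric series, the derivatives of $\log g_w$ of orders $1,\dots,s$ are bounded uniformly in $w$. Since $\nu(w)$ is an average of $g_w$, the function $g_w/\nu(w)$ is bounded in $C^s$ and bounded away from zero. Also, $x_w$ is a probability measure on $\psi_w(W)$, a set of diameter $O(\theta^l)$. The operator $N_w$ is the adjoint of
$$F\mapsto\frac{g_w}{\nu(w)}\big(F\circ\psi_w-x_w(F)\big).$$
These facts prove (3.2).

Now subtract from $F$ its Taylor polynomial of degree $s-1$ at a point of $\psi_w(W)$. On that set, the $j$th derivatives of the remainder $F^\flat$ are $O(\theta^{(s-j)l})\|F\|_{C^s}$ for $0\le j\le s$. In the chain rule each of them is multiplied by $j$ derivatives of $\psi_w$. Thus $\|F^\flat\circ\psi_w\|_{C^s}\le C\theta^{sl}\|F\|_{C^s}$. The Taylor polynomial and the term $x_w(F)$ contribute an operator of finite rank. ∎

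We next write the conditional entropies as an orbit of a linear operator. Given a realization, put $r_0=1/(2M^2)$. Let $\Omega\subset E$ be the union of the open balls $B(x_u,r_0)$ over all words $u$. For $y\in\Omega$ and every $w$,
$$\mathrm{Re}\,\ell_w(y)\ge\frac1{2M},\qquad|\ell_w(y)|\le2M^2,\qquad\Big\|\frac y{\ell_w(y)}\Big\|\le4M^2 . \tag{3.4}$$
Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\Omega$, with the supremum norm. Take $l$ so large that $4M^3\theta^l\le r_0/4$, and define
$$\mathcal LF(y)=\sum_{|w|=l}\nu(w)\,\ell_w(y)\,F\Big(x_w+\frac{N_wy}{\ell_w(y)}\Big).$$
This is an operator on $\mathcal B$ of norm at most $2M^2$. For $0\le i<l$ put
$$F_i(y)=-\sum_{|w|=i}\sum_a\nu(wa)\ell_{wa}(y)\big[\log\nu(a|w)+\log\ell_{wa}(y)-\log\ell_w(y)\big],$$
using principal logarithms. By (3.4), $F_i\in\mathcal B$ and $\|F_i\|\le C$. By (3.3),
$$\mathcal LF(x_u)=\sum_{|w|=l}\nu(w|u)F(x_{uw}),\qquad F_i(x_u)=-\sum_{|w|=i}\sum_a\nu(wa|u)\log\nu(a|uw).$$
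Consequently
$$h_{jl+i}=(\mathcal L^jF_i)(x_\emptyset). \tag{3.5}$$

**Lemma 3.4.** *For all sufficiently large $l$ the following hold.*

- *For a $C^s$ system, $\mathcal L$ is within $C\theta^{sl}$ of an operator of finite rank, with $C$ independent of $l$.*
- *For a chain in $\mathcal H_\varepsilon$ and every integer $r\ge1$, $\mathcal L$ is within $C_l\,r^{4-l/2}$ of an operator of rank at most $|A|^lr$.*

**Proof.** In the first case replace each $N_w$ by the finite rank operator $N'_w$ of Lemma 3.3. For large $l$, the old and the new arguments of $F$ lie in $B(x_w,r_0/2)$. On this ball $F$ has Lipschitz constant at most $2\|F\|/r_0$, by Cauchy's estimate. So $\mathcal L$ changes by at most $C\theta^{sl}$.

Next replace $F$ by its Taylor polynomial of degree $j$ at $x_w$. The further change is at most $C2^{-j}$, and we take $j$ large. The polynomial is evaluated only on the finite-dimensional space $x_w+\mathrm{ran}\,N'_w$, so the resulting operator has finite rank.

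In the second case fix $w$ and take a singular value decomposition $N_wy=\sum_is_i\langle y,e_i'\rangle e_i$. The argument of $F$ is $x_w+\sum_i\zeta_i(y)e_i$, where
$$\zeta_i(y)=s_i\langle y,e'_i\rangle/\ell_w(y),\qquad|\zeta_i(y)|\le4M^2s_i .$$
The radii $\varrho_i=r_0/(2i^2)$ have sum less than $r_0$. Put $\lambda_i=4M^2s_i/\varrho_i$. Lemma 3.2 gives
$$\lambda_i\le Ci^2(i^{-3})^{2/3}(\theta^l)^{1/3}\le\tfrac12\quad\text{for large }l,\qquad\lambda_i\le C_l\,i^{2-l/2}.$$
Take $l>8$ and $\gamma=1/(l/2-3)<1$. Then $\sum_i\lambda_i^\gamma\le C_l$. Summing over finitely supported multi-indices $\alpha$, we obtain
$$\sum_\alpha(\lambda^\alpha)^\gamma=\prod_i(1-\lambda_i^\gamma)^{-1}\le C_l. \tag{3.6}$$

Cauchy's estimate on the polydiscs with radii $\varrho_i$ gives
$$F\Big(x_w+\sum_i\zeta_i(y)e_i\Big)=\sum_\alpha c_\alpha(F)\,\zeta(y)^\alpha,\qquad|c_\alpha(F)\zeta(y)^\alpha|\le\|F\|\lambda^\alpha .$$
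This holds first with finitely many coordinates, and then in general by continuity and (3.6). Each term defines an operator of rank at most one on $\mathcal B$.

By (3.6), the $j$th largest $\lambda^\alpha$ is at most $C_lj^{3-l/2}$. Keeping the $r$ largest leaves an error of at most $C_lr^{4-l/2}$. Multiply by $\nu(w)\ell_w$ and sum over $w$. ∎

**Lemma 3.5.** *Let $t\ge1$ and suppose that $\mathcal L$ is within $t^{-l}/2$ of an operator of rank at most $r$. Then $G=U/V$, where $U,V$ are holomorphic near the disc $|z|\le t$, $V(0)=1$, and $|U|,|V|\le(C_lt^l)^{r+2}$ on that disc.*

**Proof.** Write $\mathcal L=\mathcal K+\mathcal R$, with $\mathcal K$ of rank at most $r$ and $\|\mathcal R\|\le t^{-l}/2$. Let $\mathcal J_iF=F(x_\emptyset)F_i$, and define
$$v(\zeta)=\det\big(I-\zeta(I-\zeta\mathcal R)^{-1}\mathcal K\big),\qquad v_i(\zeta)=\det\big(I-(I-\zeta\mathcal R)^{-1}(\zeta\mathcal K-\mathcal J_i)\big).$$
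These are determinants of finite rank perturbations of the identity, and they are holomorphic for $|\zeta|<2t^l$. For $|\zeta|\le t^l$ the perturbations have rank at most $r+1$ and norm at most $Ct^l$. Writing each determinant as a product over eigenvalues gives $|v|,|v_i|\le(Ct^l)^{r+1}$.

For small $\zeta$ we have
$$I-\zeta\mathcal L+\mathcal J_i=(I-\zeta\mathcal L)\big(I+(I-\zeta\mathcal L)^{-1}\mathcal J_i\big).$$
Multiply on the left by $(I-\zeta\mathcal R)^{-1}$ and take determinants. By (3.5),
$$v_i(\zeta)=v(\zeta)\Big(1+\sum_{j\ge0}h_{jl+i}\zeta^j\Big).$$
We may therefore take
$$V(z)=(1-z)v(z^l),\qquad U(z)=(1-z)\sum_{i<l}z^i\big(v_i(z^l)-v(z^l)\big)-h\,v(z^l).\qquad∎$$

We can now finish the proof. For a $C^s$ system, Lemmas 3.4 and 3.5 give $R\ge(2C)^{-1/l}\theta^{-s}$. Letting $l\to\infty$ proves the first statement.

For a chain in $\mathcal H_\varepsilon$, Lemma 3.5 applies to every $t\ge2$, with rank at most $C_lt^{2l/(l-8)}$. Hence $R=\infty$. Moreover, given $\eta>0$, we can fix $l$ so that for every $t\ge2$ there is a representation
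$$G=U/V,\qquad V(0)=1,\qquad|U|,|V|\le e^{\Lambda}\ \text{ on }|z|\le t,\qquad\Lambda=C_\eta t^{2+\eta}.$$

Let $z_1,\dots,z_J$ be the poles of $G$ in $|z|\le t/2$, counted with multiplicity. Jensen's formula for $V$ gives $J\le\Lambda/\log2$, and (2.2) gives $|z_i|\ge1/\theta$. The polynomial
$$P(z)=\prod_{i=1}^J\frac{1-z/z_i}{1-1/z_i} \tag{3.7}$$
has real coefficients, with sum $1$ and absolute sum at most $(2/(1-\theta))^J$.

The mean of $\log|V|$ on the circle $|z|=t/2$ is nonnegative. So the mean of $\log^+|1/V|$ is at most $\Lambda$, and the mean of $\log^+|PG|$ is at most $C\Lambda\log t$. The function $PG$ is holomorphic on $|z|\le t/2$. Poisson's inequality for the subharmonic function $\log|PG|$ then gives
$$|PG|\le e^{C\Lambda\log t}\quad\text{on }|z|\le t/4 .$$

Choose $t=k^{1/(2+2\eta)}$. Then $\Lambda\log t=o(d)$, so for large $k$ the coefficient vector of $P$ belongs to $\mathcal P_k$. Cauchy's estimate gives $\Delta_k\le e^{o(k)}(t/4)^{-(k-d)}$. Since $\eta$ is arbitrary,
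$$\sup_{\mathcal H_\varepsilon}\Delta_k\le k^{-k/2+o(k)}. \tag{3.8}$$
Lemma 3.1 completes the proof of Theorem 2.3. ∎

## 4. Proof of Theorem 2.1

The next lemma shows that the conditional empirical entropies share the fluctuation $\xi_n$. It is a quantitative form of the decomposition used by Gabrielli, Galves and Guiol (2003).

**Lemma 4.1.** *Under (A), $\mathbf E\xi_n^2\le C/n$ and, for $j\le n/2$,*
$$\mathbf E\big|\hat h_{j,n}-h_j-\xi_n\big|\le C(j+1)\Big(\frac{\theta^j}{\sqrt n}+\frac{|A|^j}n\Big).$$
*The constants are uniform on $\mathcal H_\varepsilon$.*

**Proof.** By (2.1), a function $F$ of $j+1$ consecutive letters satisfies
$$\mathrm{Var}\Big(\sum_{i=1}^nT_iF\Big)\le Cn(j+1)\|F\|_2^2. \tag{4.1}$$
This is uniform on $\mathcal H_\varepsilon$. Indeed, $q\ge\varepsilon$ bounds the uniform mixing coefficient at distance $i$ by $(1-\varepsilon)^i$. Ibragimov's covariance inequality then gives (2.1) with the factor $2(1-\varepsilon)^{i/2}$.

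We have
$$\hat h_{j,n}=\frac1{n-j}\sum_{i=j+1}^nT_i\phi_j-I_j,$$
where $I_j$ is the conditional relative entropy of the last letter under $\hat\nu_{j+1,n}$ with respect to $\nu$. It is at most the full relative entropy, and therefore
$$0\le I_j\le\sum_{|w|=j+1}\frac{(\hat\nu_{j+1,n}(w)-\nu(w))^2}{\nu(w)}.$$
Applying (4.1) to indicators gives $\mathbf EI_j\le C(j+1)|A|^j/n$.

Replacing the average over $j<i\le n$ by the average over $1\le i\le n$ costs at most $Cj/n$. What remains is the centered average of $\phi_j-\phi=\sum_{i\ge j}(\phi_i-\phi_{i+1})$. By (4.1), its $L^2$ norm is at most
$$C\sum_{i\ge j}\theta^i\sqrt{(i+2)/n}\le C(j+1)\theta^j/\sqrt n .$$
The case $j=0$ of this bound, together with (4.1) for $\phi_0$, bounds $\mathbf E\xi_n^2$. ∎

Apply Lemma 3.1 with $y_j=\hat h_{j,n}$, with $y_*=h+\xi_n$, and with $p$ attaining (3.1). This gives
$$|\tilde h_{k,n}-h-\xi_n|\le3k^d\Delta_k+3k^{2d}\sum_{j=k-2d}^k|\hat h_{j,n}-h_j-\xi_n|.$$
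Since $d=o(k)$ and $k^d=e^{o(k)}$, Lemma 4.1 yields, for $k\le n/2$,
$$\sqrt n\ \mathbf E|\tilde h_{k,n}-h-\xi_n|\le e^{o(k)}\Big(\sqrt n\,\Delta_k+\theta^k+\frac{|A|^k}{\sqrt n}\Big). \tag{4.2}$$
If $k=k(n)\to\infty$ and (2.4) holds, the contributions of the last two terms tend to zero.

For the first statement, choose $1<R'<R$ with $\liminf k(n)/\log n>1/(2\log R')$. Form the polynomial (3.7) from the poles of $G$ in $|z|\le R'$. It does not depend on $k$, so its coefficient vector lies in $\mathcal P_k$ for large $k$. Since $PG$ is holomorphic on that closed disc, $\Delta_k\le C(R')^{-(k-d)}$. Thus the right side of (4.2) tends to zero, and (2.5) follows from the central limit theorem for $\xi_n$. The two particular cases have $R=\infty$ by Theorem 2.3.

For the second statement, the hypothesis gives $\liminf k(n)\log k(n)/\log n>1$. By (3.8), the right side of (4.2) tends to zero uniformly on $\mathcal H_\varepsilon$. The bound on the risk follows from $\mathbf E\xi_n^2\le C/n$. This proves Theorem 2.1. ∎

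We finally check the example (2.6). Its state $Z_k$ is a function of the past letters, and equals $\theta^kZ_0$ plus a function of $X_1^k$. Pinsker's inequality gives
$$h_k-h\ge\tfrac18\theta^{2k}\,\mathbf E\,\mathrm{Var}(Z_0\mid X_1^k).$$
Given $X_1^k=w$, the law of $Z_0$ has density $g_w/\nu(w)$ with respect to the stationary law. This density is bounded below uniformly in $w$, and the stationary law is not a point mass. So $h_k-h\ge\theta^{2k}/C$. Under (2.4) it follows that $\sqrt n(h_{k(n)}-h)\to\infty$, while Lemma 4.1 shows that $\sqrt n(\hat h_{k(n),n}-h_{k(n)})$ is bounded in $L^1$.

## 5. Proof of Theorem 2.2

Put $m=k+1$. We construct chains that carry a weak parity of $m+1$ consecutive letters. Parities have been used in other lower bounds for hidden Markov chains (Sharan et al. 2018), and our chains are one-dependent processes in the spirit of Aaronson et al. (1989). Two further ingredients give the sharp exponent. Random signs keep the transition density bounded, and a second interaction makes the entropy depend on the parity to first order.

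Let $\mathcal U$ be a discrete cube with $m+2\le|\mathcal U|<2(m+2)$, equipped with the uniform measure. Choose distinct nonconstant Walsh functions $e_1,\dots,e_m,g$ on it. Multiply the $e_i$ by independent random signs. The products of consecutive signs are then independent. By Hoeffding's inequality and a union bound, for large $m$ some choice of signs gives
$$\Big|\sum_{i=1}^{m-1}e_i(u)e_{i+1}(u')\Big|\le3\sqrt{m\log m}\qquad\text{for all }u,u'\in\mathcal U.$$
Fix this choice and put $\tau=1/(16\sqrt{m\log m})$. For $0\le\alpha\le1$ and $0\le\delta\le\tau^{m+1}$, define
$$K(u,u')=\delta\tau^{-m}e_1(u')+\tau\sum_{i=1}^{m-1}e_i(u)e_{i+1}(u')+\tau e_m(u)+\frac{\alpha g(u')+g(u)g(u')+g(u)}{12}.$$
Then $|K|\le1/2$.

Let $\chi:A\to\{-1,0,1\}$ take each of the values $1$ and $-1$ exactly once. Let $Z_i=(X_i,U_i)$ be the stationary chain with transition density $1+\chi(a')K(u,u')$ relative to the uniform measure on $A\times\mathcal U$. The law $\nu_{\alpha,\delta}$ of $X$ belongs to $\mathcal H_\varepsilon$.

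The $U_i$ are independent and uniform. For $|w|=j$ we have $\nu_{\alpha,\delta}(w)=|A|^{-j}D(w)$, where
$$D(w)=\mathbf E\prod_{i=1}^j\big(1+\chi(w_i)K(U_{i-1},U_i)\big).$$
By orthonormality this is a sum over walks on $\{1,e_1,\dots,e_m,g\}$ that start and end at the constant function $1$. Cutting each walk at its visits to $1$ gives
$$D(w)=\sum_{\mathcal I}\prod_{I\in\mathcal I}\Big(b_{|I|}\prod_{i\in I}\chi(w_i)\Big),\qquad b_i=\alpha12^{-i}+\delta\,\mathbf 1(i=m+1). \tag{5.1}$$
Here $\mathcal I$ ranges over the families of disjoint intervals in $\{1,\dots,j\}$, each of length at least two. In particular, marginals of length at most $m$ do not depend on $\delta$.

The next lemma therefore proves the first statement of the theorem.

**Lemma 5.1.** *For $\delta=\tau^{m+1}$ and a suitable $\alpha$, the entropies of $\nu_{\alpha,\delta}$ and $\nu_{\alpha,0}$ differ by $m^{-m/2+o(m)}$.*

**Proof.** Put $N=m^2$ and $\varrho=4^{-m}$. Allow complex parameters with $|\alpha|,|\delta|\le\varrho$ in (5.1). For $w\in A^N$ write $D_j=D(w_1^j)$. Then
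$$D_j=D_{j-1}+\sum_{i=2}^jb_i\,\chi(w_{j-i+1})\cdots\chi(w_j)\,D_{j-i}.$$
For large $m$ we have $\sum_i2^i|b_i|\le1/N$. By induction, $|D_j/D_{j-1}-1|\le1/N$ for $j\le N$.

Set $Y=D_N/D_{N-1}-1$. The function
$$\Phi(\alpha,\delta)=|A|^{-N}\sum_{w\in A^N}D_{N-1}(1+Y)\log(1+Y)$$
is holomorphic and bounded by $1$ on the polydisc. For admissible real parameters it equals $\log|A|-h_{N-1}$.

The average of $Y$ over the last letter is zero. To first order in $(\alpha,\delta)$,
$$Y=\sum_{i=2}^Nb_i\,\chi(w_{N-i+1})\cdots\chi(w_N),$$
and these products are orthogonal under the uniform measure. So the Taylor series of $\Phi$ begins with $\frac12\sum_{i=2}^N(2/|A|)^ib_i^2$. Its coefficient of $\alpha\delta$ is $\omega=(6|A|)^{-m-1}$.

By Cauchy's estimate, the coefficient of $\alpha^i\delta^j$ is at most $\varrho^{-i-j}$ in modulus. Thus, for $0\le\alpha,\delta\le\varrho/2$,
$$\Phi(\alpha,\delta)-\Phi(\alpha,0)=\omega\alpha\delta+O\big(\alpha^2\delta\varrho^{-3}+\delta^2\varrho^{-2}\big).$$
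Take $\alpha=\omega\varrho^4=e^{-O(m)}$ and $\delta=\tau^{m+1}=m^{-m/2+o(m)}$. The first term dominates, and it equals $m^{-m/2+o(m)}$. By (2.2), replacing $h_{N-1}$ by $h$ costs $O(\theta^{2m^2})$, which is negligible. ∎

Equal marginals do not by themselves make the observed frequencies indistinguishable, since an estimator may use their fine arithmetic structure. The next lemma excludes this. Let $\mathsf c(x)\in\mathbb Z^{A^m}$ be the vector of counts of the blocks of length $m$ in a word $x$.

**Lemma 5.2.** *Let $m\sim\beta\log n/\log\log n$ with $\beta>0$. Let $X$ and $X'$ be samples of length $n$ from the two chains of Lemma 5.1. The total variation distance between the laws of $(\mathsf c(X),X_1^m)$ and $(\mathsf c(X'),{X'}_1^m)$ tends to zero.*

**Proof.** Here $e^{O(m)}=n^{o(1)}$ and $\delta=n^{-\beta/2+o(1)}$. We first couple the samples so that their counts differ by much less than $\sqrt n$. We then absorb the difference by a binomial smoothing, as in the Mineka coupling of random walks.

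*The coupling.* Write $1+\chi K=\frac12\cdot1+\frac12(1+2\chi K)$. At each time toss a fair coin to select one of the two terms, and call the time *free* if the first is selected. Call a maximal run of other times a *segment*. Given the coins, the free letters are uniform, and all free letters and segments are independent.

A segment of length $j$ has the density (5.1), with $2^ib_i$ in place of $b_i$. The derivative of this density in $\delta$ is a sum of at most $j$ terms. Each is bounded in modulus by $2^{m+1}$ times a product of two probability densities on disjoint intervals. So the two laws of the segment are within $j2^{m+1}\delta$ in total variation.

Use the same coins and free letters for $X$ and $X'$, and couple their segments optimally and independently. With probability tending to one, all segments have length at most $(\log n)^2$. Condition on coins with this property.

By (5.1), each window of length $m$ has the same conditional law in both samples. Hence each coordinate of
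$$\Gamma=\mathsf c(X)-\mathsf c(X')$$
is a sum of at most $n$ centered variables bounded by $1$. Each of them is nonzero with probability at most $n^{o(1)}\delta$. They are independent at distances greater than $m+(\log n)^2$. So each coordinate has variance at most $n^{1+o(1)}\delta$, and $\mathbf E\|\Gamma\|_1\le n^{1/2-\beta/4+o(1)}$. With probability tending to one,
$$\|\Gamma\|_1\le n^{1/2-\beta/8},\quad\text{and $X,X'$ agree in their first $m$ and last $m$ letters.} \tag{5.2}$$

*Decomposition of $\Gamma$.* Fix a letter $0$. For $w\in A^m$ put
$$v_w=\mathsf c(0^mw0^m)-\mathsf c(0^{3m}).$$
Let $w^-$ and $w^+$ be the prefix and the suffix of $w$ of length $m-1$. Listing the windows gives
$$v_w-v_{w^-0}=\mathsf c(w)-\mathsf c(0^m)+\mathsf c(w^+0^m)-\mathsf c(w^-0^m).$$
When this is summed over the windows of a sample, the last two terms telescope. Subtracting the sums for the two samples, we obtain on the event (5.2)
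$$\Gamma=\sum_{w\in A^m}\Gamma_w\,(v_w-v_{w^-0}). \tag{5.3}$$

*Smoothing.* Divide time into $\lfloor n/(3m)\rfloor$ consecutive slots of length $3m$. Call a slot *open* if all its times are free and its first and last $m$ letters are $0$. The number $J$ of open slots is binomial with mean $n^{1-o(1)}$. So $J\ge n^{1-o(1)}$ with probability tending to one.

Now condition on the coins, on the set of open slots, and on all letters of both samples outside the middle thirds of the open slots. The middle words are independent and uniform on $A^m$, and they are common to the two samples. Let $\Sigma$ be the sum of their vectors $v_w$. Then $\mathsf c(X)-\Sigma$ and $\mathsf c(X')-\Sigma$ are fixed by the conditioning. So are $\Gamma$, the first $m$ letters and the event (5.2).

Fix $w\ne0^m$. Condition further on the set of the $J'$ open slots whose middle word is $w$ or $0^m$, and on the other middle words. The number of middle words equal to $w$ is then $\mathrm{Bin}(J',1/2)$. Shifting this law by one changes it by at most $(J'+1)^{-1/2}$ in total variation.

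Since $J'$ is $\mathrm{Bin}(J,2|A|^{-m})$, we have $\mathbf E(J'+1)^{-1}\le|A|^m/(J+1)$. Thus the laws of $\Sigma$ and $\Sigma+v_w$ are within $(|A|^m/(J+1))^{1/2}$. By (5.3) and the triangle inequality, the laws of $\Sigma$ and $\Sigma+\Gamma$ are within
$$2\|\Gamma\|_1\big(|A|^m/(J+1)\big)^{1/2}\le n^{-\beta/8+o(1)},$$
on an event of probability tending to one. Averaging over the conditioning proves the lemma. ∎

The pair $(\mathsf c(X),X_1^m)$ determines $\hat\nu_{j,n}$ for every $j\le m$. By Lemma 5.2, any estimator based on these distributions has asymptotically the same law under the two chains. By Lemma 5.1, their entropies differ by $n^{-\beta/2+o(1)}$. Under at least one of the chains, the error is therefore at least half this difference with probability at least $1/2-o(1)$. This proves the lower bound.

The matching upper bound for $\tilde h_{k(n),n}$ follows from (4.2), (3.8) and $\mathbf E\xi_n^2\le C/n$. This completes the proof of Theorem 2.2. ∎

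## References

- Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17.
- Birch, J. J. (1962). Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* 33.
- Blackwell, D. (1957). The entropy of functions of finite-state Markov chains. *Trans. First Prague Conf. on Information Theory.*
- Bressaud, X., Fernández, R. and Galves, A. (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4.
- Chazottes, J.-R. and Gabrielli, D. (2005). Large deviations for empirical entropies of g-measures. *Nonlinearity* 18.
- Chazottes, J.-R. and Maldonado, C. (2011). Concentration bounds for entropy estimation of one-dimensional Gibbs measures. *Nonlinearity* 24.
- Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
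- Gabrielli, D., Galves, A. and Guiol, D. (2003). Fluctuations of the empirical entropies of a chain of infinite order. arXiv:cond-mat/0308508.
- Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
- Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovsky, D. (2015). Adaptive recovery of signals by convex optimization. *Proc. COLT.*
- Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.
- Iosifescu, M. (1965). Sampling entropy for random homogeneous systems with complete connections. *Ann. Math. Statist.* 36.
- Iosifescu, M. and Grigorescu, S. (1990). *Dependence with Complete Connections and its Applications.* Cambridge University Press.
- Kontoyiannis, I. (1997). Second-order noiseless source coding theorems. *IEEE Trans. Inform. Theory* 43.
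- Pollicott, M. (2011). Computing entropy rates for hidden Markov processes. In *Entropy of Hidden Markov Processes and Connections to Dynamical Systems.* Cambridge University Press.
- Ruelle, D. (1976). Zeta-functions for expanding maps and Anosov flows. *Invent. Math.* 34.
- Santana, J. O. and Ferreira, R. F. (2026). Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory. arXiv:2609.32713.
- Schürmann, T. and Grassberger, P. (1996). Entropy estimation of symbol sequences. *Chaos* 6.
- Scieur, D., d'Aspremont, A. and Bach, F. (2016). Regularized nonlinear acceleration. *Proc. NIPS.*
- Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34.
- Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *Proc. STOC.* arXiv:1612.02526.
- Strong, S. P., Koberle, R., de Ruyter van Steveninck, R. R. and Bialek, W. (1998). Entropy and information in neural spike trains. *Phys. Rev. Lett.* 80.
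- Travers, N. F. (2014). Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Process. Appl.* 124.
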